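\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cg}{\tilde{c}_g}
\newcommand{\chh}{\tilde{c}_h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Convergence Proof for Federated Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FedZO algorithm of Fang et al.\ trains a model across edge devices from loss values alone. Its non-convex convergence analysis uses a smoothed loss, a recursion for the client drift, and a sampling analysis along the local trajectories. We give a self-contained proof that needs none of these. A reflection of the sphere bounds the bias of the gradient estimator, and one induction bounds the second moment of every local step in a round. The guarantees for full participation, partial participation, and over-the-air computation (AirComp) then follow from a single descent inequality, with smaller constants. The original statement needs one correction. Its proof treats the terms of a mini-batch as independent, although they share samples and directions, and we show that the stated bound can fail for this reason. We prove the stated bounds in full for mini-batches with independent terms. For shared mini-batches, the same proof applies with two corrected parameters.
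\end{abstract}

\section{Introduction}

In federated learning (FL), a server repeatedly averages models that edge devices have improved on their own data \cite{mcmahan}. Some losses can be evaluated but not differentiated, as in black-box attacks and hyperparameter tuning. For such tasks, Fang et al.\ \cite{fedzo} introduced FedZO, which runs federated averaging (FedAvg) with finite differences along random directions. Their main theorem \cite[Theorem 1]{fedzo} bounds the squared gradient norm for non-convex losses and heterogeneous data, and yields a linear speedup in the numbers of devices and local steps. Two companion theorems cover device sampling and noisy wireless aggregation.

The proofs in \cite{fedzo} rest on four lemmas, eight intermediate quantities, and five results imported from other papers. Much of this work arises because the update is compared with gradients of smoothed losses at the moving local iterates. Each such gradient must then be brought back to the true loss and to the global model. In this paper, we make the comparison with the true gradients at the global model from the start, and we control every error of a round by one number.

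\subsection{Main Contributions}

\begin{itemize}
\item We prove the main theorem of \cite{fedzo} from two short lemmas, with no imported result. The first replaces the smoothed loss by a reflection argument. The second replaces the drift recursion by a uniform second-moment bound. The assumptions and the range of learning rates are unchanged, and every numerical constant in the bound decreases.
\item The same two lemmas give both companion theorems. Our descent inequality holds for each realization of the randomness, so the bias may depend on the sampled devices. Sampling therefore has to be analyzed only for $N$ fixed vectors.
\item We identify the estimator for which the theorem is true. The proof of \cite[Lemma 3]{fedzo} uses independence of the $b_1b_2$ terms in a mini-batch. The estimator displayed in that paper pairs each of $b_1$ samples with each of $b_2$ directions, so its terms are dependent. For that estimator, the theorem is false as printed (Section~\ref{sec:example}). We prove the printed bounds for independent terms, and corrected bounds for the displayed estimator.
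\end{itemize}

\subsection{Related Works}

The closest work is \cite{fedzo}, which follows the pattern of first-order analyses of FedAvg \cite{scaffold,fednova,yang}. Table~\ref{tab:compare} compares its proof with ours. Later studies treat the generalization of FedZO \cite{chen} and a variant with scalar communication \cite{decomfl}. The recent first-order analysis in \cite{abc} has weaker assumptions on noise and heterogeneity. It also studies sampling along the local trajectories, with separate lemmas for their drift and dissimilarity.

Several of our ingredients are known. The descent inequality is a pathwise version of the one for biased stochastic gradients in \cite{biased}. The view of a FedAvg round as a biased step from the global model is described in \cite{unreasonable}, and orthogonality of the noise across local steps is used in \cite{scaffold,fednova}. The authors in \cite{stich,yu} bound the drift in one line by \emph{assuming} uniformly bounded second moments. We recover their shortcut by proving such a bound within each round. Induction over local steps is itself a common device, see, e.g., \cite{glasgow}.

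The bias and moment bounds for one random direction are also known \cite{gao,yi}. The bias is usually obtained from the Stokes-type identity of \cite{flaxman}, whereas we use a standard symmetrization. The shared mini-batch comes from \cite{zooadmm}. The fact that sharing directions limits variance reduction appears in \cite{ren,guillaume}, and our counterexample applies it to FedZO.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Proof in \cite{fedzo} & This paper\\
\midrule
Estimator bias & smoothed loss and its gradient identity & one reflection\\
Local steps & drift recursion, summed and solved & one uniform bound\\
Device sampling & at the local iterates, four nested terms & at the global model, one term\\
Lemmas & four & two\\
Imported results & five & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

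Section~\ref{sec:setup} describes the problem and the algorithm. Sections~\ref{sec:theory} and~\ref{sec:air} state the guarantees without and with channel noise. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

\noindent\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean. A \emph{direction} is a uniformly distributed unit vector $\bm v\in\mathbb{R}^d$, so that $\E[\bm v\bm v^\top]=\bm I/d$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\E_t$ for expectation given the history before round $t$. As in \cite{fedzo}, $[T]=\{1,\dots,T-1\}$, where $T\ge2$.

\section{Federated Zeroth-Order Optimization}\label{sec:setup}

\subsection{Problem Formulation}

A server and $N$ devices seek to minimize
\[
f(\bm x)=\frac1N\sum_{i=1}^N f_i(\bm x),\qquad
f_i(\bm x)=\E_{\xi\sim\mathcal D_i}F_i(\bm x,\xi),\qquad \bm x\in\mathbb{R}^d .
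\]
Device $i$ can draw samples from $\mathcal D_i$ and evaluate $F_i$.

\subsection{Preliminaries on the Gradient Estimators}

Fix $\mu>0$ and mini-batch sizes $b_1,b_2$. For a function $\phi$, let
\[
\bm z(\phi,\bm y,\bm v)=\frac d\mu\big(\phi(\bm y+\mu\bm v)-\phi(\bm y)\big)\bm v .
\]
From mutually independent samples of $\mathcal D_i$ and directions, device $i$ forms one of the following estimates of $\nabla f_i(\bm y)$:
\begin{align}
\text{independent:}\quad \bm e_i(\bm y)&=\frac1{b_1b_2}\sum_{j=1}^{b_1b_2}\bm z\big(F_i(\cdot,\xi_j),\bm y,\bm v_j\big),\label{eq:ind}\\
\text{shared:}\quad \bm e_i(\bm y)&=\frac1{b_1b_2}\sum_{m=1}^{b_1}\sum_{n=1}^{b_2}\bm z\big(F_i(\cdot,\xi_m),\bm y,\bm v_n\big).\label{eq:shared}
\end{align}
The formula displayed in \cite{fedzo} is \eqref{eq:shared}, while the variance computed there is that of \eqref{eq:ind}. Both cost at most $2b_1b_2$ evaluations, and they coincide when $b_1=b_2=1$.

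\subsection{FedZO Algorithm}

The algorithm starts from a fixed $\bm x^0$. In round $t$, the server draws a uniformly random set $\cM_t$ of $M$ devices. Each $i\in\cM_t$ sets $\bm x_i^{(t,0)}=\bm x^t$ and performs
\[
\bm x_i^{(t,k+1)}=\bm x_i^{(t,k)}-\eta\,\bm e_i^{(t,k)},\qquad k=0,\dots,H-1,
\]
where $\eta>0$ and $\bm e_i^{(t,k)}$ is $\bm e_i(\bm x_i^{(t,k)})$ computed with fresh randomness. With $\bm\Delta_i^t=\bm x_i^{(t,H)}-\bm x^t$, the next global model is
\begin{equation}\label{eq:update}
\bm x^{t+1}=\bm x^t+\frac1M\sum_{i\in\cM_t}\bm\Delta_i^t .
\end{equation}

\section{Convergence Analysis for FedZO}\label{sec:theory}

We keep the four assumptions of \cite{fedzo}. Each is required for all $\bm x$ and all devices $i$.

\begin{assump}\label{as:lower}
$f(\bm x)\ge f_*>-\infty$.
\end{assump}
\begin{assump}\label{as:smooth}
Every sample loss $F_i(\cdot,\xi)$ is $L$-smooth, as are $f_i$ and $f$.
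\end{assump}
\begin{assump}\label{as:moment}
$\E_\xi\|\nabla F_i(\bm x,\xi)\|^2\le c_g\|\nabla f_i(\bm x)\|^2+\sigma_g^2$, with $c_g\ge1$.
\end{assump}
\begin{assump}\label{as:hetero}
$\|\nabla f_i(\bm x)-\nabla f(\bm x)\|^2\le c_h\|\nabla f(\bm x)\|^2+\sigma_h^2$, with $c_h>0$.
\end{assump}

Averaging the first-order Taylor bound for $F_i$ over $\xi$ shows that $\E_\xi\nabla F_i=\nabla f_i$. The choice of estimator enters the analysis through two parameters:
\begin{align}
\text{for \eqref{eq:ind}:}\quad &\cg=1+\frac{c_gd}{b_1b_2}, &&\tilde\sigma_g^2=\frac{d\sigma_g^2}{b_1b_2},\label{eq:parind}\\
\text{for \eqref{eq:shared}:}\quad &\cg=\Big(1+\frac d{b_2}\Big)\Big(1+\frac{c_g}{b_1}\Big), &&\tilde\sigma_g^2=\Big(1+\frac d{b_2}\Big)\frac{\sigma_g^2}{b_1}.\label{eq:parshared}
\end{align}
In both cases, put $\chh=1+c_h$ and $\tilde\sigma^2=3\cg\sigma_h^2+\tilde\sigma_g^2$. Under \eqref{eq:parind}, the values of $\cg$, $\chh$, and $\tilde\sigma^2$ are exactly those of \cite{fedzo}. All our theorems hold for either estimator with its own parameters.

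\subsection{Full Device Participation}

\begin{theorem}\label{thm:full}
Let $M=N$. Under Assumptions~\ref{as:lower}--\ref{as:hetero}, any learning rate
\begin{equation}\label{eq:etafull}
\eta\le\min\Big\{\frac N{72\cg\chh L},\ \frac2{NH^2L}\Big\}
\end{equation}
gives
\[
\min_{t\in[T]}\E\|\nabla f(\bm x^t)\|^2\le
3\frac{f(\bm x^0)-f_*}{HT\eta}+\frac{12\eta L}N\tilde\sigma^2+\frac{dL^2\mu^2}{24}+4L^2\mu^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:full}.
\end{proof}

\begin{remark}\label{rem:full}
The statement in \cite[Theorem 1]{fedzo} has the constants $4,24,\frac1{12},5$ in place of $3,12,\frac1{24},4$. It also requires $\eta\le1/(3\sqrt{\cg}HL)$. This condition is redundant, because the product of the two bounds in \eqref{eq:etafull} gives $\cg\chh(\eta HL)^2\le1/36$.
\end{remark}

Substituting the usual choices of $\eta$ and $\mu$ gives the linear speedup.

\begin{corollary}
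Let $q=b_1b_2$ for \eqref{eq:ind} and $q=b_2$ for \eqref{eq:shared}, and suppose $q\le d$. Take $\eta=\sqrt{Nq/(dHT)}$ and $\mu=(dqNHT)^{-1/4}$, with $T$ large enough for \eqref{eq:etafull}. Then the bound of Theorem~\ref{thm:full} is $\mathcal O\big(\sqrt{d/(qNHT)}\big)$.
\end{corollary}

\subsection{Partial Device Participation}

\begin{theorem}\label{thm:part}
Let $1\le M\le N$. Under Assumptions~\ref{as:lower}--\ref{as:hetero}, any learning rate
\[
\eta\le\min\Big\{\frac M{192\cg\chh L},\ \frac M{72c_hHL},\ \frac2{MH^2L}\Big\}
\]
gives
\[
\min_{t\in[T]}\E\|\nabla f(\bm x^t)\|^2\le
3\frac{f(\bm x^0)-f_*}{HT\eta}+\frac{12\eta L}M\tilde\sigma^2+\frac{3\eta HL}M\sigma_h^2+\frac{dL^2\mu^2}{64}+4L^2\mu^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:part}.
\end{proof}

The corresponding constants in \cite[Theorem 2]{fedzo} are $4,32,36,\frac1{24},13$, under two further restrictions on $\eta$.

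\section{AirComp-Assisted FedZO Algorithm}\label{sec:air}

\subsection{Over-the-Air Aggregation}

In the wireless scheme of \cite[Section IV]{fedzo}, a device is scheduled when its channel gain reaches a threshold. The gains are independent and identically distributed over devices and rounds. The learning rate there is restricted in terms of the sizes $|\cM_t|$, so we condition on these sizes throughout and let $\tilde M\ge1$ be the smallest of them over all rounds. The sets $\cM_t$ are then independent and uniform among sets of their size.

The transceiver cancels the fading, and the update becomes
\[
\bm x^{t+1}=\tilde{\bm x}^{t+1}+\tilde{\bm n}_t,
\]
where $\tilde{\bm x}^{t+1}$ is the right-hand side of \eqref{eq:update} with $M=|\cM_t|$. We use only the following property of the receiver noise. Given everything that precedes the transmission, it has
\begin{equation}\label{eq:channel}
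\text{mean zero and second moment at most}\quad
\frac{\max_{i\in\cM_t}\|\bm\Delta_i^t\|^2}{|\cM_t|^2\gamma},
\end{equation}
where $\gamma$ is the minimum receive signal-to-noise ratio. The complex Gaussian noise of \cite{fedzo} satisfies \eqref{eq:channel}. So does its real part, which is what enters the real-valued model.

\subsection{Convergence Analysis with Channel Noise}

\begin{theorem}\label{thm:air}
Let $C=1+\frac{3H}{10\gamma}$. Under Assumptions~\ref{as:lower}--\ref{as:hetero}, any learning rate
\[
\eta\le\min\Big\{\frac{\tilde M}{288\cg\chh L},\ \frac{\tilde M}{108c_hHL},\ \frac2{NH^2L},\ \frac{\tilde M\gamma}{36\cg\chh HL}\Big\}
\]
gives
\[
\min_{t\in[T]}\E\|\nabla f(\bm x^t)\|^2\le
3\frac{f(\bm x^0)-f_*}{HT\eta}+\frac{12\eta L}{\tilde M}C\tilde\sigma^2+\frac{3\eta HL}{\tilde M}\sigma_h^2+C\frac{dL^2\mu^2}{96}+\Big(3+\frac C{24}\Big)L^2\mu^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:air}.
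\end{proof}

\begin{remark}
Since $\tilde M\le N$, the conditions of \cite[Theorem 3]{fedzo} imply ours. That theorem uses $\hat C=1+\frac{NH}{8\tilde M\gamma}$, and $C\le\frac83\hat C$. Hence $12C\le32\hat C$, $C/96\le\hat C/36$, and $C/24\le\hat C/9$, so each term above is at most its counterpart there.
\end{remark}

\section{A Counterexample for Shared Mini-Batches}\label{sec:example}

We now show that the parameters \eqref{eq:parind} cannot be used with the estimator \eqref{eq:shared}. Take $N=H=1$ and $F_1(\bm x,\xi)=\frac12\|\bm x\|^2$. The assumptions hold with $L=c_g=c_h=1$ and $f_*=\sigma_g=\sigma_h=0$. For every $b_1$, the estimator \eqref{eq:shared} is an average of $b_2$ independent copies of $d(\ip{\bm x}{\bm v}+\mu/2)\bm v$. Its mean is $\bm x$, and its second moment is at least $(d/b_2)\|\bm x\|^2$. Therefore
\begin{equation}\label{eq:diverge}
\E\|\bm x^{t+1}\|^2\ge\Big(1-2\eta+\frac{d\eta^2}{b_2}\Big)\E\|\bm x^t\|^2 .
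\end{equation}

Let $d=b_1=864$, $b_2=1$, and $\|\bm x^0\|=1$. Then \eqref{eq:parind} gives $\cg=\chh=2$ and $\tilde\sigma=0$, so \cite[Theorem 1]{fedzo} admits $\eta=1/288$ and asserts the bound $576/T+77\mu^2$. This is below $0.51$ for $T=1152$ and $\mu=0.01$. However, \eqref{eq:diverge} gives $\E\|\nabla f(\bm x^t)\|^2\ge(1+\eta)^t\ge1$ for all $t$.

More generally, \eqref{eq:diverge} shows divergence whenever $\eta>2b_2/d$. Any valid choice of $\cg$ for \eqref{eq:shared} must therefore be at least of order $d/b_2$. For $b_2\le d$, adding this term to $\cg$ is the only difference between \eqref{eq:parind} and \eqref{eq:parshared}, up to a factor of two.

\section{Conclusion}\label{sec:conclusion}

We derived the three convergence guarantees for FedZO from a reflection argument and a single estimate for one round. With independent mini-batch terms, the published bounds hold with smaller constants. With shared terms, the published main bound can fail, and the same argument proves a corrected one. The linear speedup in devices and local steps holds in both cases.

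\appendix

Lemma~\ref{lem:est} describes one call to the estimator, and Lemma~\ref{lem:round} describes one round. We first deduce the theorems and then prove the two lemmas in Appendix~\ref{app:lemmas}. Throughout, let
\begin{gather*}
\bm g_t=\nabla f(\bm x^t),\qquad
\bm s_t=\frac1M\sum_{i\in\cM_t}\nabla f_i(\bm x^t)-\bm g_t,\\
\rho^2=\cg\Big(1+\frac d4\Big)L^2\mu^2,\qquad
V_t=3\cg\chh\|\bm g_t\|^2+\tilde\sigma^2+\rho^2 .
\end{gather*}

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

\begin{lemma}\label{lem:est}
For every device $i$ and every $\bm y\in\mathbb{R}^d$,
\[
\|\E\bm e_i(\bm y)-\nabla f_i(\bm y)\|\le L\mu,\qquad
\E\|\bm e_i(\bm y)\|^2\le2\big(\cg\|\nabla f_i(\bm y)\|^2+\tilde\sigma_g^2+\rho^2\big).
\]
\end{lemma}

\begin{lemma}\label{lem:round}
Let $\eta\le\min\big\{\frac M{72\cg\chh L},\frac2{MH^2L}\big\}$. Then, for $i\in\cM_t$ and $0\le k<H$,
\begin{equation}\label{eq:uniform}
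\E_t\big[\|\bm e_i^{(t,k)}\|^2\,\big|\,\cM_t\big]\le\tfrac{12}5V_t,
\end{equation}
and the update \eqref{eq:update} satisfies
\begin{equation}\label{eq:round}
\|\bm g_t\|^2\le\frac{2\big(f(\bm x^t)-\E_tf(\bm x^{t+1})\big)}{\eta H}+2L^2\mu^2+\frac{8\eta L}MV_t+2\eta HL\,\E_t\|\bm s_t\|^2 .
\end{equation}
\end{lemma}

For $M=N$ we have $\bm s_t=\bm 0$. The coefficient of $\|\bm g_t\|^2$ on the right of \eqref{eq:round} is $24\cg\chh\eta L/N\le\frac13$. Moving this term to the left and multiplying by $\frac32$ gives
\begin{equation}\label{eq:step}
\|\bm g_t\|^2\le\frac{3\big(f(\bm x^t)-\E_tf(\bm x^{t+1})\big)}{\eta H}+R,
\end{equation}
with $R=3L^2\mu^2+\frac{12\eta L}N(\tilde\sigma^2+\rho^2)$. By \eqref{eq:step} and Assumption~\ref{as:lower}, every $\E f(\bm x^t)$ is finite.

Telescoping \eqref{eq:step} bounds the average over $0\le t<T$. Since $[T]$ omits $t=0$, we count the last iterate twice instead. Smoothness gives $f_*\le f(\bm x-\nabla f(\bm x)/L)\le f(\bm x)-\|\nabla f(\bm x)\|^2/(2L)$. As $\eta HL\le\frac16$ (see Remark~\ref{rem:full}), it follows that
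\[
2\|\bm g_{T-1}\|^2\le\frac{3\big(f(\bm x^{T-1})-f_*\big)}{\eta H}.
\]
Adding \eqref{eq:step} for $t=0,\dots,T-2$ and taking expectations, we get
\begin{equation}\label{eq:final}
T\min_{t\in[T]}\E\|\bm g_t\|^2\le\sum_{t=0}^{T-2}\E\|\bm g_t\|^2+2\E\|\bm g_{T-1}\|^2\le\frac{3\big(f(\bm x^0)-f_*\big)}{\eta H}+TR .
\end{equation}
Finally, \eqref{eq:etafull} gives $12\eta L\rho^2/N\le\frac16(1+\frac d4)L^2\mu^2$, which proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:part}}\label{app:part}

The vectors $\bm a_i=\nabla f_i(\bm x^t)-\bm g_t$ sum to zero, so $\sum_{i\ne j}\ip{\bm a_i}{\bm a_j}=-\sum_i\|\bm a_i\|^2\le0$. All pairs of devices are equally likely to be sampled, so the cross terms in $\E_t\|\bm s_t\|^2$ have a non-positive sum. By Assumption~\ref{as:hetero},
\begin{equation}\label{eq:sampling}
\E_t\|\bm s_t\|^2\le\frac{c_h\|\bm g_t\|^2+\sigma_h^2}M .
\end{equation}
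The coefficient of $\|\bm g_t\|^2$ on the right of \eqref{eq:round} is now at most $\frac{24}{192}+\frac2{72}<\frac13$. Thus \eqref{eq:step} and \eqref{eq:final} hold with
\[
R=3L^2\mu^2+\frac{12\eta L}M(\tilde\sigma^2+\rho^2)+\frac{3\eta HL}M\sigma_h^2 .
\]
The theorem follows from $12\eta L\rho^2/M\le\frac1{16}(1+\frac d4)L^2\mu^2$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:air}}\label{app:air}

Let $M=|\cM_t|$. Since $\tilde M\le M\le N$, Lemma~\ref{lem:round} applies to the noiseless update $\tilde{\bm x}^{t+1}$. By \eqref{eq:uniform}, each $\bm\Delta_i^t$ has conditional second moment at most $\frac{12}5\eta^2H^2V_t$. Bounding the maximum in \eqref{eq:channel} by the sum and using smoothness, we find
\[
\E_tf(\bm x^{t+1})\le\E_tf(\tilde{\bm x}^{t+1})+\frac L2\cdot\frac{12\eta^2H^2V_t}{5M\gamma}.
\]
Hence \eqref{eq:round} holds for the noisy update with $CV_t$ in place of $V_t$. After inserting \eqref{eq:sampling}, the coefficient of $\|\bm g_t\|^2$ on its right is at most $\frac{24}{288}+\frac15+\frac2{108}<\frac13$. Thus \eqref{eq:step} and \eqref{eq:final} hold with
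\[
R=3L^2\mu^2+\frac{12\eta L}{\tilde M}C(\tilde\sigma^2+\rho^2)+\frac{3\eta HL}{\tilde M}\sigma_h^2 .
\]
The theorem follows from $12\eta L\rho^2/\tilde M\le\frac1{24}(1+\frac d4)L^2\mu^2$.\hfill$\square$

\subsection{Proof of Lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:est}}
For an $L$-smooth $\phi$, write $\bm z=\bm z(\phi,\bm y,\bm v)$ as
\[
\bm z=d\big(\ip{\nabla\phi(\bm y)}{\bm v}+\psi(\bm v)\big)\bm v,\qquad
\psi(\bm w)=\frac{\phi(\bm y+\mu\bm w)-\phi(\bm y)}\mu-\ip{\nabla\phi(\bm y)}{\bm w}.
\]
We have $\psi(\bm 0)=0$ and $\|\nabla\psi(\bm w)\|\le L\mu\|\bm w\|$. On the unit ball, $\psi$ is therefore $L\mu$-Lipschitz and $|\psi|\le L\mu/2$. The latter bound gives $\E\|\bm z\|^2\le2d\|\nabla\phi(\bm y)\|^2+d^2L^2\mu^2/2$.

Fix a unit vector $\bm u$. The reflection $\bm v'=\bm v-2\ip{\bm u}{\bm v}\bm u$ has the same law as $\bm v$, and $\ip{\bm u}{\bm v'}=-\ip{\bm u}{\bm v}$. Hence
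\[
\ip{\bm u}{\E\bm z-\nabla\phi(\bm y)}
=d\,\E\big[\psi(\bm v)\ip{\bm u}{\bm v}\big]
=\frac d2\,\E\big[(\psi(\bm v)-\psi(\bm v'))\ip{\bm u}{\bm v}\big]
\le dL\mu\,\E\ip{\bm u}{\bm v}^2=L\mu .
\]
So $\|\E\bm z-\nabla\phi(\bm y)\|\le L\mu$. Averaging over $\phi=F_i(\cdot,\xi)$ proves the first claim for both estimators.

Now allow $\phi$ to be random and independent of $\bm v$, and let $\bar{\bm z}$ be the average of $q$ independent copies of $\bm z$. The two bounds above give
\[
\E\|\bar{\bm z}\|^2\le\|\E\bm z\|^2+\frac{\E\|\bm z\|^2}q
\le2\Big(\|\E\nabla\phi(\bm y)\|^2+\frac dq\E\|\nabla\phi(\bm y)\|^2+\Big(1+\frac{d^2}{4q}\Big)L^2\mu^2\Big).
\]
For \eqref{eq:ind}, take $\phi=F_i(\cdot,\xi)$ and $q=b_1b_2$, and apply Assumption~\ref{as:moment}. For \eqref{eq:shared}, condition on the samples and take $\phi=\frac1{b_1}\sum_mF_i(\cdot,\xi_m)$ and $q=b_2$. Then average over the samples, using $\E\|\nabla\phi(\bm y)\|^2\le(1+\frac{c_g}{b_1})\|\nabla f_i(\bm y)\|^2+\frac{\sigma_g^2}{b_1}$. In both cases $1+\frac{d^2}{4q}\le(1+\frac dq)(1+\frac d4)\le\cg(1+\frac d4)$, which proves the second claim.\hfill$\square$

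\subsubsection{Proof of Lemma~\ref{lem:round}}
Drop the index $t$, and set $\tau=\eta H$ and $G=\frac{12}5V$. The product of the two bounds on $\eta$ gives $\cg L^2\tau^2\le\frac1{36}$. Write $\E'=\E_t[\,\cdot\mid\cM]$.

\emph{Second moments.} By Assumptions~\ref{as:smooth} and~\ref{as:hetero},
\[
\|\nabla f_i(\bm y)\|^2\le3\big(\|\bm g\|^2+\|\nabla f_i(\bm x)-\bm g\|^2+L^2\|\bm y-\bm x\|^2\big)\le3\big(\chh\|\bm g\|^2+\sigma_h^2+L^2\|\bm y-\bm x\|^2\big).
\]
Let $k<H$ and suppose $\E'\|\bm e_i^j\|^2\le G$ for all $j<k$, which is vacuous for $k=0$. Then $\E'\|\bm x_i^k-\bm x\|^2\le k^2\eta^2G$, and Lemma~\ref{lem:est} gives
\[
\E'\|\bm e_i^k\|^2\le2V+6\cg L^2k^2\eta^2G\le2V+\frac G6=G .
\]
This proves \eqref{eq:uniform} by induction.

\emph{Bias and noise.} Order the $MH$ local steps by $k$ and then by $i$. Let $\bm m_i^k$ be the conditional mean of $\bm e_i^k$ given $\cM$ and all earlier draws. The new model is $\bm x^+=\bm x-\tau(\bm g+\bm\beta+\bm\nu+\bm s)$, where
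\[
\bm\beta=\frac1{MH}\sum_{i\in\cM}\sum_{k<H}\big(\bm m_i^k-\nabla f_i(\bm x)\big),\qquad
\bm\nu=\frac1{MH}\sum_{i\in\cM}\sum_{k<H}\big(\bm e_i^k-\bm m_i^k\big).
\]
By Lemma~\ref{lem:est}, each term of $\bm\beta$ has norm at most $L\mu+L\|\bm x_i^k-\bm x\|$. The terms of $\bm\nu$ are martingale differences with second moments at most $G$. Since $\frac1H\sum_{k<H}k^2\le H^2/3$, we obtain
\[
\E'\|\bm\beta\|^2\le2L^2\mu^2+\frac23L^2\tau^2G,\qquad
\E'\bm\nu=\bm 0,\qquad
\E'\|\bm\nu\|^2\le\frac G{MH}.
\]
The vector $\bm s$ is centered and is determined by $\cM$. Hence $\bm n=\bm\nu+\bm s$ satisfies $\E_t\bm n=\bm 0$ and $\E_t\|\bm n\|^2\le\frac G{MH}+\E_t\|\bm s\|^2$.

\emph{Descent.} Use smoothness, $\|\bm g+\bm\beta+\bm n\|^2\le2\|\bm g+\bm\beta\|^2+2\|\bm n\|^2$, and $L\tau\le\frac12$. For every realization,
\begin{align*}
f(\bm x^+)-f(\bm x)&\le-\tau\ip{\bm g}{\bm g+\bm\beta+\bm n}+\frac\tau2\|\bm g+\bm\beta\|^2+L\tau^2\|\bm n\|^2\\
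&=-\frac\tau2\|\bm g\|^2+\frac\tau2\|\bm\beta\|^2-\tau\ip{\bm g}{\bm n}+L\tau^2\|\bm n\|^2 .
\end{align*}
Taking $\E_t$ and dividing by $\tau/2$ yields
\[
\|\bm g\|^2\le\frac{2\big(f(\bm x)-\E_tf(\bm x^+)\big)}\tau+2L^2\mu^2+\Big(\frac23L^2\tau^2+\frac{2\eta L}M\Big)G+2L\tau\,\E_t\|\bm s\|^2 .
\]
The second bound on $\eta$ says that $L^2\tau^2\le2\eta L/M$. The term containing $G$ is thus at most $\frac{10}3\cdot\frac{12}5\cdot\frac{\eta L}MV=\frac{8\eta L}MV$, which proves \eqref{eq:round}.\hfill$\square$

\end{document}
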